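\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,parskip,amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{mainthm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{model}{Model}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mPi}{\bm{\Pi}}
\newcommand{\Lstar}{\mL^{\star}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
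\newcommand{\vz}{\bm{z}}
\newcommand{\onev}{\mathbf{1}}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\maxnorm}[1]{\lVert #1\rVert_{\infty}}
\newcommand{\smallpar}[1]{\textbf{#1}\quad}

\title{An Elementary Proof of the Robustness of Spectral Bisection\\ in Nonhomogeneous Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral bisection splits a graph according to the signs of the second eigenvector of its Laplacian. Bhaskara, Jha, Kapralov, Manoj, Mazzali, and Wrzos-Kaminska proved that, with the unnormalized Laplacian, it exactly recovers the two communities of a stochastic block model even after an adversary raises the probabilities of internal edges by a bounded factor. Their proof is a leave-one-out analysis built on 23 lemmas.

We give a proof with three short lemmas, whose only outside tools are the inequalities of Markov and Weyl. The adversary's changes are absorbed into a stochastic matrix, the eigenvector is expanded in a geometric series, and a single moment estimate bounds every term. The proof also gives more: it needs no upper bound on the internal edge probabilities, which answers a question of Bhaskara et al.
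\end{abstract}

\section{Introduction}
\label{sec:intro}

In the symmetric stochastic block model \cite{HLL83}, $n$ vertices are divided into two hidden communities of equal size. Pairs in the same community (\emph{internal} pairs) become edges with probability $p$, and the remaining (\emph{crossing}) pairs become edges with probability $q<p$, all independently. A standard way to find the communities is to read off the signs of the second eigenvector of the graph Laplacian. In this model the method labels every vertex correctly, down to the information-theoretic threshold \cite{DLS21}.

Such a guarantee might depend on all internal pairs having the same probability. Semirandom models \cite{BS95,FK01} test this by letting an adversary strengthen the communities. Bhaskara, Jha, Kapralov, Manoj, Mazzali, and Wrzos-Kaminska \cite{BJKMMW24} let the adversary choose each internal probability from an interval $[p,\overline p]$. Their main theorem says that the unnormalized Laplacian still yields exact recovery, under a gap condition and provided that $\overline p/(p-q)$ is a constant. They also show that the normalized Laplacian can fail on such inputs.

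The only proof of this theorem that we know is the original one. It combines Bernstein's inequality, a spectral norm bound for sparse random graphs \cite{LLV17}, Davis--Kahan estimates, $n$ leave-one-out eigenvectors, a row concentration inequality from \cite{AFWZ20} that gains a factor of $\log\log n$, and a bootstrap for the largest entry of the eigenvector. This suggests the following question.

\begin{question}
Is there a direct reason why raising internal edge probabilities does not harm unnormalized spectral bisection?
\end{question}

\smallpar{Main contributions.} We give such a reason. When the eigenvalue equation is suitably arranged, the adversary's additions act on the noise by \emph{averaging} it. This has two consequences.
\begin{itemize}
\item We obtain a self-contained proof of \cite[Theorem 1]{BJKMMW24} in about two pages. It uses none of the tools listed above. Its probabilistic content is one observation: a walk that samples uniformly random vertices rarely sees the same pair twice.
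\item We remove $\overline p$ from the theorem. The adversary may choose any internal probabilities in $[p,1]$, and in particular may plant any number of internal edges before the graph is sampled. This settles the first open problem of \cite{BJKMMW24}.
\end{itemize}

\smallpar{Outline.} Section~\ref{sec:results} states the model and the theorem. Section~\ref{sec:sketch} explains the idea of the proof and its relation to earlier work. Appendix~\ref{sec:proofs} contains the complete proof.

\section{Models and main results}
\label{sec:results}

\smallpar{Matrices related to graphs.} Graphs are undirected and have vertex set $V=\{1,\dots,n\}$. We write $\ve_v$ for the standard basis vectors, $\onev$ for the all-ones vector, and $\log$ for the natural logarithm. The \emph{Laplacian} of symmetric weights $(h_{vw})$ is the symmetric matrix $\mH$ given by
\[
(\mH\vy)[v]=\sum_{w\ne v}h_{vw}\,(\vy[v]-\vy[w]).
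\]
It annihilates $\onev$, and it is positive semidefinite when the weights are nonnegative. Taking the weights from the adjacency matrix $\mA$ of a graph gives its unnormalized Laplacian $\mL=\mD-\mA$, where $\mD$ is the diagonal matrix of degrees. Eigenvalues are listed in increasing order. A matrix is \emph{stochastic} if its entries are nonnegative and its rows sum to $1$.

\begin{definition}[Unnormalized spectral bisection]
Given a graph with Laplacian $\mL$, compute an eigenvector $\vu_2\perp\onev$ for the eigenvalue $\lambda_2(\mL)$, and output the set $\{v:\vu_2[v]<0\}$ and its complement.
\end{definition}

The condition $\vu_2\perp\onev$ is automatic for connected graphs. For disconnected graphs it is the usual convention that the first eigenvector is constant.

\begin{definition}[Strong consistency]
An algorithm is \textup{strongly consistent} on a distribution of graphs with planted partition $\{P_1,P_2\}$ if its output equals $\{P_1,P_2\}$ with probability at least $1-1/n$.
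\end{definition}

\subsection{Nonhomogeneous symmetric stochastic block model}

\begin{model}[{\cite[Model 1]{BJKMMW24}}]
Let $V=P_1\cup P_2$ with $|P_1|=|P_2|=n/2$, and let $0\le q<p\le\overline p\le1$. A member of $\mathsf{NSSBM}(n,p,\overline p,q)$ is specified by a number $p_{vw}\in[p,\overline p]$ for each internal pair. Set $p_{vw}=q$ for each crossing pair. The random graph contains each pair $\{v,w\}$ as an edge with probability $p_{vw}$, independently of all other pairs.
\end{model}

Let $\vx$ be the vector equal to $1$ on $P_1$ and $-1$ on $P_2$.

\begin{mainthm}
\label{thm:main}
Let $\mathcal D\in\mathsf{NSSBM}(n,p,1,q)$, and suppose that
\[
\gamma\coloneqq\frac{\sqrt{np\log n}}{n(p-q)}\le\frac1{4000}.\tag{gap condition}
\]
Then, with probability at least $1-2/n^2$, there is a scalar $c\neq0$ such that
\[
\maxnorm{\vu_2/c-\vx}\le2000\,\gamma\le\tfrac12 .
\]
In particular, unnormalized spectral bisection is strongly consistent on $\mathcal D$.
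\end{mainthm}

The proof is in Appendix~\ref{sec:proofs}. For comparison, \cite[Theorem 1]{BJKMMW24} asserts strong consistency on $\mathsf{NSSBM}(n,p,\overline p,q)$ when $\alpha=\overline p/(p-q)$ is a constant, $n\ge N(\alpha)$, and
\[
n(p-q)\ge C\bigl(\sqrt{n\overline p\log n}+\log n\bigr)
\]
for a universal constant $C$. Since $p\le\overline p\le1$, Theorem~\ref{thm:main} implies this with $C=4000$, and with no condition on $\alpha$. It also contains the extension proved there, in which up to $n\overline p/\log\log n$ internal probabilities per vertex are set to $1$. The other two theorems of \cite{BJKMMW24}, on deterministic clusters and on the normalized Laplacian, are separate results that we do not reprove.

The gap condition has the right order. It holds whenever $\sqrt p-\sqrt q\ge4000\sqrt{\log n/n}$, while the threshold for exact recovery in the homogeneous model with logarithmic degrees is $\sqrt p-\sqrt q=\sqrt{2\log n/n}$ \cite{ABH16}. We have not tried to optimize the constant.

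\subsection{Open problems}

Does strong consistency hold on $\mathsf{NSSBM}(n,p,1,q)$ all the way down to the threshold of \cite{ABH16}? Our moment estimate loses constant factors and cannot decide this. The questions in \cite{BJKMMW24} about deleting crossing edges, and about adversaries who act after seeing a sparse graph, also lie outside our argument. It needs $\vx$ to be an eigenvector of $\E\mL$, and it needs the adversary to move before the edges are sampled.

\section{Analysis sketch}
\label{sec:sketch}

Write $\Lstar=\E\mL$, $\mE=\mL-\Lstar$, and $\Delta=n(p-q)/2$. Let $\mH$ be the Laplacian with weight $p_{vw}-p\ge0$ on internal pairs and weight $0$ on crossing pairs. Thus $\mH$ is what the adversary adds to the expected Laplacian. As observed in \cite{BJKMMW24}, we have $\mH\vx=0$, so $\vx$ remains the second eigenvector of $\Lstar$, with eigenvalue $nq$. The task is to compare $\vu_2$ with $\vx$ in every coordinate.

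\smallpar{The adversary as a stochastic matrix.} The proofs in \cite{DLS21,BJKMMW24} start from the identity $\vu_2=(\mD-\lambda_2\mI)^{-1}\mA\vu_2$. This leaves all of $\mA$ in the error term, including the adversary's edges, whose number must then be limited. We instead invert the deterministic matrix $\Delta\mI+\mH$ and obtain
\[
\vu_2=c\vx+\tfrac1\Delta\mQ(\mu\mI-\mE)\vu_2,
\qquad\text{where}\quad \mQ=(\mI+\mH/\Delta)^{-1},\quad \mu=\lambda_2(\mL)-nq .
\]
However large $\mH$ is, the matrix $\mQ$ is stochastic and has operator norm at most $1$. We use nothing else about it. Iterating the identity expresses $\vu_2$ through products of $\mQ$ and $\mE$ applied to the \emph{fixed} vector $\vx$. The dependence between $\mE$ and $\vu_2$, which leave-one-out arguments are designed to handle, therefore does not arise.

\smallpar{One moment estimate.} We want each factor $\mE$ in such a product to cost $O(\sqrt{np\log n})$ in the $\ell_\infty$ norm, because this is small compared with $\Delta$. A moment that involves $\ell$ copies of $\mE$ is a sum over sequences of $\ell$ pairs of vertices. A new pair contributes about $np$ and a repeated pair contributes at most $\ell$. At least half of the pairs must be repeats, since the noise is centered. The factors $\mQ$ only move the current vertex at random and cost nothing. Each copy of $\mE$ thus costs $O(\sqrt{np\ell})$.

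For a product of length $k$ we take a moment of order about $(\log n)/k$. Then $\ell=O(\log n)$, and the union bound costs only a constant per factor. Products of length greater than $\log_2 n$ are handled by $\opnorm{\mE}$, which the same estimate controls.

\subsection{Related work}

\smallpar{Leave-one-out analyses.} Abbe, Fan, Wang, and Zhong \cite{AFWZ20} proved exact recovery at the sharp threshold for the adjacency matrix of the homogeneous model. Deng, Ling, and Strohmer \cite{DLS21} did the same for Laplacians, and \cite{BJKMMW24} adapts their argument. Lei \cite{Lei19} gives general entrywise bounds that cover unnormalized Laplacians, using leave-one-out matrices and contour integrals.

\smallpar{Series expansions.} Bounding eigenvector entries by a Neumann series, with moments for the early terms and the operator norm for the rest, is an idea we take from Erd\H{o}s, Knowles, Yau, and Yin \cite{EKYY13} and from Eldridge, Belkin, and Wang \cite{EBW18}. These are the closest precedents for our method. The block model result of \cite{EBW18} concerns adjacency matrices with low-rank expectation and needs degrees of order at least $\log^{2+\varepsilon}n$. Our fixed-point identity is the classical one of Rayleigh--Schr\"odinger perturbation theory; see \cite{Zho17} for a use of that theory with random noise. Separating new edges from repeated ones is standard in the trace method \cite{FK81}. It is also known that $(\mI+\mH)^{-1}$ is stochastic for a graph Laplacian $\mH$ \cite{CS97,Mer97}. What we add is a moment estimate for Laplacian noise that works at logarithmic degree and is unaffected by interleaved stochastic matrices, together with the observation that this is enough to handle the adversary.

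\smallpar{Semirandom and monotone adversaries.} Robustness of semidefinite programming to monotone changes goes back to Feige and Kilian \cite{FK01}. For the unnormalized Laplacian, Lei, Li, and Lou \cite{LLL20} proved an $\ell_2$ bound on the second eigenvector that needs no upper bound on the internal probabilities. Their entrywise bound assumes a bounded number of homogeneous blocks and a condition on the variation of the degrees. The coupling that we use in Appendix~\ref{sec:mainproof} is standard. Versions of it appear in \cite{LLL20} and in recent work on semirandom spectral ranking \cite{LMS26}.

\appendix

\section{Deferred proofs}
\label{sec:proofs}

\smallpar{Notation in the proofs.} We assume the hypotheses of Theorem~\ref{thm:main} and keep $\Lstar$, $\mE$, $\Delta$, and $\mH$ from the first paragraph of Section~\ref{sec:sketch}. The matrix $\mE$ is the Laplacian of the weights $\xi_{vw}=\mA[v,w]-p_{vw}$. These are indexed by unordered pairs, and they are independent, centered, and at most $1$ in absolute value. We also set $\xi_{vv}=0$. Put
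\[
\mQ=(\mI+\mH/\Delta)^{-1},\qquad \tau=8\sqrt{np\log n}=16\gamma\Delta,\qquad K=\lceil\log_2n\rceil .
\]
The gap condition gives $n\ge np\ge4000^2\log n$, and hence $2K\le4\log n\le np$.

\subsection{Eigenvector perturbations}

\begin{lemma}
\label{lem:identity}
The matrix $\mQ$ is stochastic and $\opnorm{\mQ}\le1$. Moreover, there are scalars $c$ and $\mu$ with $|\mu|\le\opnorm{\mE}$ such that
\[
\vu_2=c\vx+\mT\vu_2,\qquad\text{where}\quad\mT=\tfrac1\Delta\mQ(\mu\mI-\mE).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Since $\mH\succeq0$ and $\mH\onev=0$, we have $\opnorm{\mQ}\le1$ and $\mQ\onev=\onev$. Let $\vy=\mQ\vz$ with $\vz\ge0$ entrywise, and let $v$ minimize $\vy[v]$. Then $(\mH\vy)[v]\le0$, so $\vy[v]=\vz[v]-(\mH\vy)[v]/\Delta\ge0$. Hence $\mQ$ has nonnegative entries.

Let $\mPi$ be the orthogonal projection onto $\{\onev,\vx\}^\perp$, which subtracts from a vector its mean on each community. Split the edge probabilities into $q$ on all pairs, $p-q$ on all internal pairs, and the remainder. This gives
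\[
\Lstar=q(n\mI-\onev\onev^\top)+\Delta\mPi+\mH .
\]
As $\mH\vx=0$, the matrix $\Lstar$ has eigenvalue $0$ on $\onev$, eigenvalue $nq$ on $\vx$, and eigenvalues at least $nq+\Delta$ on $\{\onev,\vx\}^\perp$. By Weyl's inequality, $\mu\coloneqq\lambda_2(\mL)-nq=\lambda_2(\mL)-\lambda_2(\Lstar)$ satisfies $|\mu|\le\opnorm{\mE}$.

Since $\vu_2\perp\onev$, we have $\mPi\vu_2=\vu_2-c\vx$ for some $c$. The equation $(\Lstar+\mE)\vu_2=(nq+\mu)\vu_2$ now reads
\[
(\Delta\mI+\mH)(\vu_2-c\vx)=(\mu\mI-\mE)\vu_2 .
\]
Multiplying by $\mQ/\Delta$ gives the identity.
\end{proof}

\subsection{Concentration of products}

In this subsection we assume that $\E\,\xi_{vw}^2\le p$ for all pairs. The proof of Theorem~\ref{thm:main} will begin by reducing to this case.

\begin{lemma}
\label{lem:moment}
Let $\mM$ be a product, in any fixed order, of $j$ copies of $\mE$ and any number of copies of $\mQ$. Fix a vertex $v$, a vector $\vy$ with $\maxnorm{\vy}\le1$, and an integer $m\ge1$ with $\ell\coloneqq jm\le2K$. Then
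\[
\bigl|\E\bigl[\bigl((\mM\vy)[v]\bigr)^m\bigr]\bigr|\le\tau^{\ell}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
If $j=0$, then $\mM$ is stochastic and the claim is clear. Otherwise, define a random walk, independent of the graph, that starts at $v$ and reads the factors of $\mM$ from left to right. From the current vertex $a$ it proceeds as follows.
\begin{itemize}
\item At a factor $\mQ$, it moves to $b$ with probability $\mQ[a,b]$.
\item At a factor $\mE$, it draws a uniform vertex $b\in V$ and an independent uniform sign $s$, and it \emph{records} the pair $\{a,b\}$. It stays at $a$ if $s=1$ and moves to $b$ if $s=-1$.
\end{itemize}
If $a'$ denotes the next position, then for every vector $\vz$ these two steps satisfy, respectively,
\[
(\mQ\vz)[a]=\E_{\mathrm{walk}}\bigl[\vz[a']\bigr],
\qquad
(\mE\vz)[a]=\sum_{b}\xi_{ab}(\vz[a]-\vz[b])=2n\,\E_{\mathrm{walk}}\bigl[s\,\xi_{ab}\,\vz[a']\bigr].
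\]
Apply these identities factor by factor, and take the $m$th power by running $m$ independent walks one after another. We obtain
\begin{equation}
\label{eq:walk}
\bigl((\mM\vy)[v]\bigr)^m=(2n)^\ell\,\E_{\mathrm{walks}}\bigl[\theta\,\xi_{f_1}\cdots\xi_{f_\ell}\bigr].
\end{equation}
Here $f_1,\dots,f_\ell$ are the recorded pairs, and $\theta\in[-1,1]$ is the product of all the signs and of the values of $\vy$ at the $m$ endpoints.

Fix the walks, let $d$ be the number of distinct recorded pairs, and average over the graph. If some pair is recorded exactly once, then $\E[\xi_{f_1}\cdots\xi_{f_\ell}]=0$. Otherwise $d\le\ell/2$ and $|\E[\xi_{f_1}\cdots\xi_{f_\ell}]|\le p^d$, because $\E|\xi_f|^t\le\E\,\xi_f^2\le p$ for $t\ge2$.

Now average over the walks. Given the past, each earlier pair equals $\{a,b\}$ for at most one choice of $b$. So each record repeats an earlier one with conditional probability at most $\ell/n$. Having $d$ distinct pairs requires $\ell-d$ repeats, which has probability at most $\binom{\ell}{d}(\ell/n)^{\ell-d}$. The expectation of \eqref{eq:walk} is therefore at most, in absolute value,
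\[
(2n)^\ell\sum_{d\le\ell/2}\binom{\ell}{d}\Bigl(\frac{\ell}{n}\Bigr)^{\ell-d}p^d
=2^\ell\sum_{d\le\ell/2}\binom{\ell}{d}(np)^d\,\ell^{\,\ell-d}
\le4^\ell(np\ell)^{\ell/2}\le\tau^\ell .
\]
The two inequalities use $\ell\le np$ and $\ell\le4\log n$, respectively.
\end{proof}

Let $\mF=\mE/\tau$. A \emph{word of length $k$} is one of the $2^k$ products of $k$ factors, each equal to $\mQ$ or to $\mQ\mF$.

\begin{lemma}
\label{lem:words}
With probability at least $1-2/n^2$, we have $\opnorm{\mF}\le4$, and $\maxnorm{\mW\vx}\le16^k$ for every $k\ge1$ and every word $\mW$ of length $k$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:words}]
Apply Lemma~\ref{lem:moment} with $\mM=\mE^{2K}$, $\vy=\ve_v$, and $m=1$, and sum over $v$. This gives $\E\opnorm{\mF}^{2K}\le\E\operatorname{tr}\mF^{2K}\le n$. By Markov's inequality, $\Pr[\opnorm{\mF}>4]\le n16^{-K}$.

Next, fix a vertex $v$ and a word $\mW$ of length $k\le K$. The even integer $m=2\lfloor K/k\rfloor$ satisfies $K\le km\le2K$, so Lemma~\ref{lem:moment} gives $\E\,|(\mW\vx)[v]|^m\le1$. By Markov's inequality again,
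\[
\Pr\bigl[\,|(\mW\vx)[v]|>16^k\bigr]\le16^{-km}\le16^{-K}.
\]
There are $n(2^{K+1}-2)$ choices of $v$ and $\mW$. Since $2^K\ge n$, all the failure probabilities above sum to at most $2n\,8^{-K}\le2/n^2$.

Finally, if $\opnorm{\mF}\le4$, then every word of length $k>K$ satisfies $\maxnorm{\mW\vx}\le\lVert\mW\vx\rVert_2\le4^k\sqrt n\le16^k$.
\end{proof}

\subsection{Proof of the main result}
\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $p_{vw}\in\{p,1\}$ for every internal pair. This is automatic if $p=1$. Otherwise, first mark each internal pair independently with probability $(p_{vw}-p)/(1-p)$. Then include every marked pair as an edge, and include each unmarked internal pair with probability $p$. This generates the same distribution, so it suffices to prove the theorem conditionally on the marks. From now on all notation refers to the conditional model, in which $\E\,\xi_{vw}^2\le p$ for every pair.

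Work on the event of Lemma~\ref{lem:words}. By Lemma~\ref{lem:identity}, we have $(\mI-\mT)\vu_2=c\vx$, where
\[
\mT=16\gamma\Bigl(\frac{\mu}{\tau}\,\mQ-\mQ\mF\Bigr)
\qquad\text{and}\qquad \Bigl|\frac{\mu}{\tau}\Bigr|\le\opnorm{\mF}\le4 .
\]
Since $\opnorm{\mT}\le128\gamma<1$, it follows that $\vu_2=c\sum_{k\ge0}\mT^k\vx$. In particular, $c\ne0$.

Expanding $\mT^k$ gives a linear combination of words of length $k$, whose coefficients have absolute values summing to at most $(16\gamma\cdot5)^k$. Hence $\maxnorm{\mT^k\vx}\le(80\gamma)^k16^k=(1280\gamma)^k$. As $1280\gamma\le1/3$, we conclude that
\[
\maxnorm{\vu_2/c-\vx}\le\sum_{k\ge1}(1280\gamma)^k\le\tfrac32\cdot1280\gamma\le2000\gamma\le\tfrac12 .
\]
Thus $\vu_2/c$ is positive on $P_1$ and negative on $P_2$. The algorithm therefore outputs $\{P_1,P_2\}$ with probability at least $1-2/n^2\ge1-1/n$.
\end{proof}

\end{document}
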